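\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\phi}{\varphi}

\title{Minimax Estimation and Auditing with the\\ Regularized Kernel R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich and Mroueh audit differential privacy by estimating a kernel R\'enyi divergence of order $\alpha\ge2$ with regularization $\lambda$. Their error bound scales as $\lambda^{1-\alpha}/\sqrt n$ and involves the unknown distributions. We prove that for every $\alpha\in[3/2,\infty]$ the plug-in estimator recovers the positive part of this divergence, with probability $1-\beta$, to within a universal constant times
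\[
\sqrt{\frac{\log(1/\beta)}{n\lambda}}+\min\bigg\{\frac{\alpha}{n\lambda},\sqrt{\frac{\log(1/\lambda)}{n\lambda}}\bigg\},
\]
whenever this quantity is small. For the usual radial kernels on $\R^d$ no estimator does better, and root-$n$ estimation is impossible below order $3/2$. We deduce an audit of regularized kernel R\'enyi differential privacy with an explicit threshold and optimal sample complexity.
\end{abstract}

\section{Introduction}

A claim of differential privacy (DP; \citealp{dwork}) says that the output distributions $p$ and $q$ of a mechanism on two adjacent databases are close. An auditor who only sees samples needs a measure of closeness that can be estimated, even when outputs are high-dimensional. For this purpose \citet{dm} introduced the regularized kernel R\'enyi divergence (RKRD), which compares the kernel covariance operators of $p$ and $q$ in the manner of \citet{bach22}. It is at most $\varepsilon$ under $(\alpha,\varepsilon)$-R\'enyi DP \citep{mironov}, and also under $(\varepsilon,\delta)$-DP if the regularization is $\lambda=\delta e^{-\varepsilon}$.

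Their audit rests on their Theorem 3, which bounds the error of the plug-in estimator for $\alpha\ge2$. For fixed $p,q$ and small $\lambda$, that bound needs about $\lambda^{2-2\alpha}$ samples to become informative. This is prohibitive, because privacy calls for small $\lambda$ and large orders detect the most violations. The bound also depends on the unknown covariance operators, and the power of the test was not studied.

Later work has treated related quantities. \citet{chazal} give finite-sample bounds for a skewed kernel Kullback--Leibler divergence under a spectral condition. \citet{sreekumar} prove deviation inequalities for R\'enyi divergence estimators through variational formulas. \citet{kim} obtain nearly matching bounds for a variational R\'enyi objective over a finite-dimensional class of bounded critics, with a constant exponential in $\alpha$ in the upper bound. Kernel audits based on the maximum mean discrepancy or on regularized $f$-divergences appear in \citet{kong}, \citet{gonzalez} and \citet{ribero}, and \citet{liu} find minimax rates for approximate DP on finite alphabets. None of these results covers the RKRD, for which we know of no improved upper bound and no lower bound.

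Our contributions are the following.
\begin{itemize}
\item We prove two dimension-free moment inequalities (Section~\ref{sec:moments}). They give an explicit error bound for every order $\alpha\in(1,\infty]$ and all $p,q$ (Theorem~\ref{thm:main}). For fixed $\alpha\ge2$ the sample size falls from $\lambda^{2-2\alpha}$ to $\lambda^{-1}$, with no logarithmic factor.
\item For $\alpha\ge3/2$ we determine the minimax error for the positive part of the RKRD, jointly in $n$, $\lambda$, $\alpha$ and the confidence, up to a universal constant (Theorem~\ref{thm:minimax}).
\item We give an audit with a computable threshold and determine the sample complexity of the testing problem (Theorem~\ref{thm:audit}). The answer is exact up to a universal constant for $\alpha\ge3/2$. For $1<\alpha<3/2$ the exponent changes, and our bounds differ by one logarithm.
\end{itemize}

\section{Framework}\label{sec:framework}

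Throughout, $k$ is a continuous positive definite kernel on $\mathcal X\subseteq\R^d$ with $k(x,x)=1$. Its feature map $\phi$ takes values in the unit sphere of a separable Hilbert space $\mathcal H$. The covariance operator $\Sigma_p=\E_{x\sim p}[\phi(x)\phi(x)^*]$ is positive and has unit trace. We write $\|\cdot\|_\alpha$ for the Schatten norm and $x_+=\max\{x,0\}$. For an order $\alpha\in(1,\infty]$ we always set
\[
a=\alpha-1,\qquad \gamma=1-1/\alpha .
\]

\textbf{The divergence.} Let $\mathcal C$ be the cone of bounded self-adjoint operators $S$ with $S\ge c\,\Id$ for some $c>0$. For $A\ge0$ of unit trace and $S\in\mathcal C$, the sandwiched R\'enyi divergence \citep{muller,wilde} is
\[
D_\alpha(A\|S)=\frac1\gamma\log\big\|S^{-\gamma/2}AS^{-\gamma/2}\big\|_\alpha=\frac1\gamma\log\big\|A^{1/2}S^{-\gamma}A^{1/2}\big\|_\alpha .
\]
Given $\lambda>0$, the RKRD and its plug-in estimator are
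\[
D_{\alpha,\lambda}=D_\alpha(\Sigma_p\|\Sigma_q+\lambda\Id),\qquad \hat D_{\alpha,\lambda}=D_\alpha(\hat\Sigma_p\|\hat\Sigma_q+\lambda\Id).
\]
Here $\hat\Sigma_p,\hat\Sigma_q$ are the empirical covariance operators of independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_m\sim q$. The estimator can be computed from the Gram matrix \citep[Prop.~8]{dm}. We drop the subscripts when they are clear. The next proposition collects the deterministic facts we need; see Appendix~\ref{app:framework}.

\begin{proposition}[Basic properties]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Let $r_\alpha=\lambda\exp(D_{\alpha,\lambda})$. For $1<\alpha'\le\alpha\le\infty$ we have $r_{\alpha'}\le r_\alpha\le r_{\alpha'}^{1-1/\alpha'}\le1$. Moreover $r_\alpha\to r_\infty$ as $\alpha\to\infty$.
\item[(ii)] Let $A\ge0$ have finite rank and unit trace. Then $F(S)=\exp(-D_\alpha(A\|S))$ is nondecreasing, concave and homogeneous of degree one on $\mathcal C$. It is smooth if $\alpha<\infty$.
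\end{enumerate}
\end{proposition}

\textbf{Decaying kernels.} Our upper bounds hold for all kernels. Some lower bounds assume that $k$ is \emph{decaying}: for every $J$ and $\xi>0$ there are points $z_1,\dots,z_J$ with $|k(z_i,z_j)|\le\xi$ for $i\ne j$. The Gaussian, Laplace and Mat\'ern kernels on $\R^d$ are decaying, in every dimension and for every bandwidth.

\section{Moment inequalities for the empirical divergence}\label{sec:moments}

We replace the two covariance operators by their empirical versions one after the other. Each replacement is controlled by a moment inequality, proved in Appendix~\ref{app:moments}.

\begin{proposition}[Sampling the second argument]\label{prop:second}
Let $1<\alpha<\infty$ and let $A\ge0$ have finite rank and unit trace. For all $s\ge\alpha-1$,
\[
\E\exp\Big(s\big[D_\alpha(A\|\hat\Sigma_q+\lambda\Id)-D_\alpha(A\|\Sigma_q+\lambda\Id)\big]\Big)\le\exp\Big(\frac{s(s+2)}{2m\lambda}\Big).
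\]
\end{proposition}

The customary way to compare $\hat\Sigma_q+\lambda\Id$ with $\Sigma_q+\lambda\Id$ is an operator Bernstein inequality, as in \citet{rudi}. That costs a factor $\log(1/\lambda)$ in the sample size, which is superfluous at fixed order. We instead replace the samples one at a time by a slightly shrunken copy of their mean, and show that the exponential moment can only increase. This is a one-sided form of Lindeberg's method. It relies on a bound for the second derivative in terms of the first, in the spirit of \citet{bach10}. Related arguments for ridge resolvents are the exchangeability bound of \citet{mourtada} and the interpolation of \citet{cheng}.

For the first argument, define for $x>0$
\[
b_\alpha(x)=\alpha/x\quad\text{if }\alpha\ge2,\qquad\qquad b_\alpha(x)=x^{1-\alpha}/\gamma\quad\text{if }1<\alpha<2 .
\]

\begin{proposition}[Sampling the first argument]\label{prop:first}
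Let $1<\alpha<\infty$ and let $u_1,\dots,u_n$ be i.i.d.\ in the unit ball of $\mathcal H$. Put $M=\E[u_1u_1^*]$ and $\hat M=\frac1n\sum_iu_iu_i^*$. If $\delta>0$ and $\|M\|_\alpha\le\delta^\gamma$, then for all $s\ge\alpha$,
\[
\big(\E\|\hat M\|_\alpha^s\big)^{1/s}\le\delta^\gamma\exp\Big(\frac{s-\alpha}{n\delta^\gamma}+\gamma\,b_\alpha(n\delta)\Big).
\]
\end{proposition}

This belongs to the family of matrix Rosenthal inequalities \citep{junge,mackey}. Its proof adapts the leave-one-out recursion behind the scalar Rosenthal inequality. What matters here is that the leading constant is one and that the correction has order $1/n$ for $\alpha\ge2$.

\section{Estimating the divergence at the minimax rate}\label{sec:estimating}

Fix $t>0$ and a reference level $\varepsilon\in\R$ with $\delta:=\lambda e^\varepsilon\le1$. Define a fluctuation term and a bias term,
\[
V_\alpha=\sqrt{\frac{2t}{m\lambda}}+\frac2\gamma\sqrt{\frac{t}{n\delta^\gamma}},\qquad B_\alpha=\frac{\alpha+1}{2m\lambda}+b_\alpha(n\delta),
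\]
with $B_\infty=\infty$. For large orders it pays to pass through a smaller one, so we put
\begin{equation}\label{eq:tau}
\tau_\alpha=\min\bigg\{V_\alpha+B_\alpha,\ \inf_{1<\alpha'<\alpha}\Big(V_{\alpha'}+B_{\alpha'}+\frac{\log(1/\delta)}{\alpha'}\Big)\bigg\}.
\end{equation}
The results of this section are proved in Appendix~\ref{app:estimating}.

\begin{theorem}[Error of the plug-in estimator]\label{thm:main}
For every $\alpha\in(1,\infty]$, every kernel and all $p,q$:
\begin{enumerate}
\item[(i)] If $D\le\varepsilon$, then $\hat D\le\varepsilon+\tau_\alpha$ with probability at least $1-2e^{-t}$.
\item[(ii)] If $D\ge\varepsilon$ and $n\delta^\gamma\ge8t$, then $\hat D\ge D-V_\alpha$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{theorem}

The choice $\varepsilon=D$ is allowed by Proposition~\ref{prop:basic}(i) and gives a two-sided error bound. For comparison, the bound in Theorem 3 of \citet{dm}, stated for $m=n$, $\alpha\ge2$ and failure probability $\beta$, is at least\footnote{Their statement measures deviations through $\Sigma_p$ alone, although the proof also needs $\hat\Sigma_q$ to concentrate. The proof also omits a factor $\lambda^{-\alpha}$ when it linearizes $(\lambda-t)^{1-\alpha}$. Restoring these terms enlarges the bound. We compare with the printed version and do not use it.}
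\begin{equation}\label{eq:old}
2\lambda^{1-\alpha}\,\frac{\|\Sigma_q\|_\infty^{\alpha-1}}{\tr\Sigma_p^\alpha}\,\max\bigg\{\sqrt{\frac{2\ell\|\Sigma_p-\Sigma_p^2\|_\infty}{n}},\frac{2\ell}{3n}\bigg\},\qquad \ell=\log\frac{14}{\beta}.
\end{equation}
Fix $p,q,\alpha,\beta$ and let $\lambda\to0$. Since $D$ increases as $\lambda$ decreases, Theorem~\ref{thm:main} gives an error $O((n\lambda)^{-1/2})$ once $n\lambda$ is large. This is smaller than \eqref{eq:old} by a factor of order $\lambda^{\alpha-3/2}$.

Privacy budgets are nonnegative, so an auditor only needs $D_+$. For this quantity the bound is uniform in $p,q$ and cannot be improved.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\alpha\in[3/2,\infty]$, $\lambda\le1/16$, $t\ge\log8$ and $m=n$. Put
\[
\rho=\sqrt{\frac{t}{n\lambda}}+\min\bigg\{\frac{\alpha}{n\lambda},\sqrt{\frac{\log(1/\lambda)}{n\lambda}}\bigg\}.
\]
\begin{enumerate}
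\item[(i)] If $n\lambda\ge8t$, then for every kernel and all $p,q$,
\[
\Pr\big(|\hat D_+-D_+|>17\rho\big)\le4e^{-t}.
\]
\item[(ii)] If $k$ is decaying, then for every estimator $\tilde D$ there are $p,q$ with
\[
\Pr\big(|\tilde D-D_+|\ge\min\{\rho,1\}/2500\big)>e^{-t}.
\]
\item[(iii)] Let $k$ be any kernel with $\sigma:=1-k(z,z')^2>0$ for some $z,z'$, and let $\lambda\le\sigma^3/6$. For every estimator $\tilde D$ there are $p,q$ supported on $\{z,z'\}$ with
\[
\Pr\Big(|\tilde D-D_+|\ge\frac{\sigma^3}{24}\min\big\{\sqrt{t/(n\lambda)},1\big\}\Big)>e^{-t}.
\]
\end{enumerate}
\end{theorem}

Thus raising the order costs nothing until $\alpha$ reaches $\sqrt{n\lambda t}$, and even $\alpha=\infty$ costs at most a factor of order $\sqrt{\log(1/\lambda)}$. By (iii), at a fixed finite order the rate $\sqrt{t/(n\lambda)}$ is optimal for every kernel with $k^2\not\equiv1$, however smooth. For decaying kernels, neither the positive part nor the restriction to orders above one is an artifact. There is no uniformly consistent estimator of $D$ itself, nor of $D_+$ when $\alpha<1$; see the end of Appendix~\ref{app:auditing}.

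\section{Auditing with an optimal number of samples}\label{sec:auditing}

\textbf{An explicit test.} Let $p,q$ be the output laws on two adjacent databases, let $\varepsilon\ge0$ and $\delta=\lambda e^\varepsilon\le1$, and fix the kernel before drawing the samples. Given a level $\beta$, set $t=\log(2/\beta)$ and
\begin{equation}\label{eq:test}
\text{reject if}\quad\hat D_{\alpha,\lambda}>\varepsilon+\tau_\alpha .
\end{equation}
The threshold involves only known quantities. By Theorem~\ref{thm:main}(i), the test has level $\beta$ for the hypothesis $D_{\alpha,\lambda}\le\varepsilon$ at all sample sizes. This hypothesis, imposed on all adjacent pairs, defines regularized kernel R\'enyi DP (RKRDP). It follows from $(\alpha,\varepsilon)$-R\'enyi DP and from $(\varepsilon,\delta)$-DP (\citealp[Props.~4 and 9]{dm}; for $\alpha=\infty$, take the limit). So \eqref{eq:test} has level $\beta$ for these notions as well.

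\textbf{Power and sample complexity.} Say that a test \emph{succeeds} with gap $\Delta$ if it rejects with probability at most $\beta$ whenever $D\le\varepsilon$, and with probability at least $1-\beta$ whenever $D\ge\varepsilon+\Delta$. The following theorem is proved in Appendix~\ref{app:auditing}.

\begin{theorem}[Sample complexity of auditing RKRDP]\label{thm:audit}
Let $\alpha\in(1,\infty]$, $\varepsilon\ge0$, $\delta=\lambda e^\varepsilon\le1/16$, $0<\Delta\le1$ and $0<\beta\le1/8$. Put
\[
N_1=\frac{e^\varepsilon}{\delta}\cdot\frac{\log(1/\beta)+\min\{\alpha\Delta,\log(1/\delta)\}}{\Delta^2},\qquad N_2=\frac{1}{\delta\,\Delta^{1/(\alpha-1)}} .
\]
There are a universal constant $C$, and constants $c_\alpha,C_\alpha>0$ depending only on $\alpha$, such that:
\begin{enumerate}
\item[(i)] For every kernel, the test \eqref{eq:test} succeeds if $\alpha\ge3/2$ and $m=n\ge CN_1$. It also succeeds if $\alpha<3/2$ and $m=n\ge C_\alpha(N_1+N_2)$.
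\item[(ii)] If $k$ is decaying, every successful test has $m\ge N_1/1200$, regardless of $n$.
\item[(iii)] If $k$ is decaying and $\alpha<3/2$, every successful test has $n\ge c_\alpha N_2/\log N_2$, regardless of $m$.
\end{enumerate}
\end{theorem}

For $\alpha<3/2$ we have $1/(\alpha-1)>2$, so (iii) rules out uniform root-$n$ estimation. The same transition at $3/2$ was found by \citet{jiao} for the power sums of a discrete distribution. Our proof of (iii) uses the moment-matching method of that paper and of \citet{wu}, with the priors of \citet{wang}. Part (ii) uses the classical device of perturbing one hidden coordinate, which \citet{adibi} apply to min-entropy. The lower bounds concern the RKRDP null hypothesis. We do not claim them for the smaller null hypothesis of $(\varepsilon,\delta)$-DP.

\textbf{A numerical comparison.} One setting in the experiments of \citet{dm} is the Gaussian mechanism with a Gaussian kernel, $\varepsilon=1$, $\delta=0.005$ and $\alpha=12$. Take $\beta=0.05$ and $m=n=10^5$. By translation invariance $\Sigma_p$ and $\Sigma_q$ have the same spectrum, so \eqref{eq:old} exceeds $10^{25}$. The margin in \eqref{eq:test} is $\tau_{12}\le V_{12}+B_{12}<0.41$.

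\section{Conclusion}

For all orders from $3/2$ to $\infty$, the plug-in estimator is minimax optimal for the positive part of the RKRD. The resulting audit needs $e^\varepsilon/(\delta\Delta^2)$ samples, times the explicit factor in Theorem~\ref{thm:audit}. We have not closed the logarithmic gap for $1<\alpha<3/2$, where the discrete case suggests that a bias-corrected estimator is needed. We have also not determined the optimal rate at negative values of the divergence.

\appendix

\section{Proofs of Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Let $S=\Sigma_q+\lambda\Id$. Then
\[
r_\alpha^\gamma=\big\|\Sigma_p^{1/2}(\lambda S^{-1})^\gamma\Sigma_p^{1/2}\big\|_\alpha .
\]
We have $\lambda S^{-1}\le\Id$, and Schatten norms decrease with their index. So the right side is at most $1$ and is nonincreasing in $\alpha$. Hence $r_\alpha\le r_\alpha^\gamma\le r_{\alpha'}^{1-1/\alpha'}\le1$. The operator inside the norm converges in trace norm as $\gamma\to1$, so $r_\alpha\to r_\infty$.

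For matrices, $D_\alpha$ is nondecreasing in $\alpha$ \citep[Thm.~7]{muller}. Let $P_j$ project onto the first $j$ vectors of an orthonormal eigenbasis of $S$. Then $P_j$ commutes with $S$, and $P_j\Sigma_pP_j/\tr(P_j\Sigma_p)\to\Sigma_p$ in trace norm. So the inequality $r_{\alpha'}\le r_\alpha$ passes to the limit.

(ii) For $0<\gamma\le1$, the map $S\mapsto S^{-\gamma}$ is operator convex and operator decreasing \citep[Ch.~V]{bhatia}. Therefore $F(S)^{-\gamma}=\|A^{1/2}S^{-\gamma}A^{1/2}\|_\alpha$ is convex and nonincreasing. It follows that $F$ is nondecreasing and that $\{F\ge1\}$ is convex. Also $F$ is positive and homogeneous of degree one. Now $(S+S')/(F(S)+F(S'))$ is a convex combination of $S/F(S)$ and $S'/F(S')$. Hence $F(S+S')\ge F(S)+F(S')$, and $F$ is concave.

Finally, $S\mapsto S^{-\gamma}$ is analytic in operator norm, and $A^{1/2}S^{-\gamma}A^{1/2}$ is a positive definite matrix on the range of $A$. So $F$ is smooth when $\alpha<\infty$.
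\end{proof}

\section{Proofs of Section~\ref{sec:moments}}\label{app:moments}

For $x,y>0$ define the divided difference
\[
\Gamma(x,y)=\frac{x^a-y^a}{x-y}=a\int_0^1(wx+(1-w)y)^{a-1}\,dw .
\]
We use the Daleckii--Krein formula \citep[Thm.~V.3.3]{bhatia}: if $M=\mathrm{diag}(\mu_i)>0$, the derivative of $M\mapsto M^a$ in a symmetric direction $E$ has entries $\Gamma(\mu_i,\mu_j)E_{ij}$. For every $a>0$,
\begin{equation}\label{eq:gamma}
\Gamma(x,y)\le\frac a2\Big(\frac{x^a}{y}+\frac{y^a}{x}\Big).
\end{equation}
Indeed, by homogeneity we may take $x=e^h$ and $y=e^{-h}$ with $h>0$. Then $\sinh(ah)/\sinh h\le a\cosh(ah)\le a\cosh((a+1)h)$.

We also use that, for $Y$ positive and invertible,
\begin{equation}\label{eq:square}
0\le X\le cY\quad\Longrightarrow\quad XY^{-1}X\le cX .
\end{equation}
This holds because $Z=Y^{-1/2}XY^{-1/2}$ satisfies $Z^2\le cZ$.

\subsection{The second argument}

\begin{lemma}[Curvature in positive directions]\label{lem:curvature}
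Let $A,\alpha,s$ be as in Proposition~\ref{prop:second}, and put $\Psi(S)=\exp(sD_\alpha(A\|S))$. Let $S\in\mathcal C$, $\eta>0$ and $0\le X\le\eta S$. Then
\[
\Psi(S+X)\le\Psi(S)+\theta\,\Psi'(S)[X],\qquad\theta=e^{-(s+2)\eta/2}.
\]
\end{lemma}

\begin{proof}
Put $\psi(u)=\Psi(S+uX)$ and $\kappa=(s+2)\eta$. We claim that
\begin{equation}\label{eq:ode}
\psi''(u)\le-\kappa\,\psi'(u)\qquad(u\ge0).
\end{equation}
Since $X\le\eta(S+uX)$, it suffices to prove this at $u=0$. Primes below denote derivatives in $u$ at $0$.

Let $T(u)=(S+uX)^{-\gamma}=\int_0^\infty(S+uX+v\Id)^{-1}\,\omega(dv)$, where $\omega(dv)=\pi^{-1}\sin(\pi\gamma)v^{-\gamma}dv$. With $R_v=(S+v\Id)^{-1}$,
\[
-T'=\int R_vXR_v\,\omega(dv),\qquad T''=2\int R_vXR_vXR_v\,\omega(dv).
\]
The first integral is monotone in $X$, and it equals $\gamma S^{-\gamma}$ when $X=S$. Hence $0\le-T'\le\gamma\eta T$. By \eqref{eq:square} we have $XR_vX\le\eta X$, so $T''\le-2\eta T'$.

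Let $M(u)=A^{1/2}T(u)A^{1/2}$, viewed as a positive definite matrix on the range of $A$, and let $E=-M'$. Then
\[
0\le E\le\gamma\eta M,\qquad M''\le2\eta E .
\]
For $Q=\tr M^\alpha$ this gives $0\le-Q'=\alpha\tr(M^aE)\le a\eta Q$. Work in an eigenbasis of $M$, with eigenvalues $\mu_i$. By \eqref{eq:gamma} and then \eqref{eq:square},
\begin{align*}
Q''&=\alpha\tr(M^aM'')+\alpha\sum_{i,j}\Gamma(\mu_i,\mu_j)E_{ij}^2\\
&\le2\eta\alpha\tr(M^aE)+a\alpha\tr(M^aEM^{-1}E)\le(2+a\gamma)\eta\,(-Q').
\end{align*}
Since $\psi=Q^{s/a}$ and $s\ge a$,
\[
\psi''=\frac sa\,Q^{s/a-1}\Big(Q''+\frac{s-a}{a}\,\frac{(Q')^2}{Q}\Big)\le(2+a\gamma+s-a)\,\eta\,(-\psi').
\]
As $\gamma\le1$, this proves \eqref{eq:ode}.

By \eqref{eq:ode}, $e^{\kappa u}\psi'(u)$ is nonincreasing. Thus $\psi(1)\le\psi(0)+\psi'(0)\int_0^1e^{-\kappa u}du$. The integral is at least $e^{-\kappa/2}$ by Jensen's inequality, and $\psi'(0)\le0$.
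\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Let $\eta=1/(m\lambda)$ and $X_j=\phi(y_j)\phi(y_j)^*/m$, and take $\Psi,\theta$ from Lemma~\ref{lem:curvature}. By Proposition~\ref{prop:basic}(ii), $\Psi=F^{-s}$ is convex, nonincreasing and homogeneous of degree $-s$.

Any fixed $S\in\mathcal C$ with $S\ge\lambda\Id$ satisfies $X_j\le\eta S$. The lemma, followed by convexity, gives
\begin{equation}\label{eq:swap}
\E\,\Psi(S+X_j)\le\Psi(S)+\Psi'(S)[\theta\Sigma_q/m]\le\Psi(S+\theta\Sigma_q/m).
\end{equation}
Put $S_j=\lambda\Id+(j\theta/m)\Sigma_q+\sum_{i>j}X_i$. The operator $S_{j-1}-X_j$ is at least $\lambda\Id$ and is independent of $X_j$. Applying \eqref{eq:swap} conditionally on it yields $\E\Psi(S_{j-1})\le\E\Psi(S_j)$. Therefore
\[
\E\,\Psi(\hat\Sigma_q+\lambda\Id)\le\Psi(\theta\Sigma_q+\lambda\Id)\le\Psi\big(\theta(\Sigma_q+\lambda\Id)\big)=\theta^{-s}\,\Psi(\Sigma_q+\lambda\Id).\qedhere
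\]
\end{proof}

\subsection{The first argument}

\begin{lemma}[Rank-one updates]\label{lem:rankone}
Let $K\ge0$ have finite rank, let $\|u\|\le1$, and put $g(h)=\langle u,(K+huu^*)^au\rangle$ for $h\ge0$. If $a\ge1$, then $g(h)^{1/a}\le g(0)^{1/a}+h$. If $0<a<1$, then $g(h)\le g(0)+h^a$.
\end{lemma}

\begin{proof}
If $a<1$, operator monotonicity gives $(K+huu^*)^a\le(K+h\Id)^a\le K^a+h^a\Id$.

Let $a\ge1$. We may work in finite dimension and assume, by continuity, that $K>0$ and $u\ne0$. Let $\mu_i$ be the eigenvalues of $K+huu^*$, and let $c_i$ be the squared coordinates of $u$ in a corresponding eigenbasis. Then $\sum_ic_i\le1$ and $g(h)=\sum_ic_i\mu_i^a$. By H\"older's inequality and the convexity of $x^a$,
\begin{align*}
g'(h)=\sum_{i,j}c_ic_j\Gamma(\mu_i,\mu_j)&\le a\int_0^1\Big(\sum_{i,j}c_ic_j\big(w\mu_i+(1-w)\mu_j\big)^a\Big)^{1-1/a}dw\\
&\le a\,g(h)^{1-1/a}.
\end{align*}
Thus $(g^{1/a})'\le1$.
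\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Write $\nu=\delta^\gamma$, $N=\|\hat M\|_\alpha$ and $z=(\E N^s)^{1/s}$. We may assume $z\ge\nu$. Let $K=\frac1n\sum_{i<n}u_iu_i^*$ and $N_-=\|K\|_\alpha$, so that $N_-\le N\le N_-+1/n$. Since $N^\alpha=\frac1n\sum_i\langle u_i,\hat M^au_i\rangle$, exchangeability gives
\begin{equation}\label{eq:exch}
z^s=\E\big[N^{s-\alpha}\langle u_n,\hat M^au_n\rangle\big]\le\E\big[(N_-+1/n)^{s-\alpha}\langle u_n,\hat M^au_n\rangle\big].
\end{equation}
By independence and H\"older's inequality for Schatten norms,
\[
\E\big[\langle u_n,K^au_n\rangle\mid K\big]=\tr(MK^a)\le\nu N_-^a .
\]

Suppose $a\ge1$. Lemma~\ref{lem:rankone} and Minkowski's inequality give $\E[\langle u_n,\hat M^au_n\rangle\mid K]\le(\nu^{1/a}N_-+1/n)^a$. Insert this in \eqref{eq:exch} and apply H\"older's inequality, noting that $(s-\alpha)+a=s-1$ and $\E N_-^s\le z^s$. We get
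\[
z^s\le(z+1/n)^{s-\alpha}(\nu^{1/a}z+1/n)^a .
\]
Divide by $\nu z^{s-1}$, and use $z\ge\nu$ and $\nu^{1+1/a}=\delta$:
\[
\frac z\nu\le\Big(1+\frac1{n\nu}\Big)^{s-\alpha}\Big(1+\frac1{n\delta}\Big)^a .
\]

Suppose $a<1$. The same steps give $z^s\le(z+1/n)^{s-\alpha}(\nu z^a+n^{-a})$. Since $\nu^{1+a}=\delta^a$,
\[
\frac z\nu\le\Big(1+\frac1{n\nu}\Big)^{s-\alpha}\big(1+(n\delta)^{-a}\big).
\]
In both cases the claim follows from $1+x\le e^x$.
\end{proof}

\section{Proofs of Section~\ref{sec:estimating}}\label{app:estimating}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\Sigma_q+\lambda\Id$, $\hat S=\hat\Sigma_q+\lambda\Id$, $\eta=1/(m\lambda)$, $\nu=\delta^\gamma$ and $\bar D=D_\alpha(\hat\Sigma_p\|S)$. The vectors $u_i=(\lambda S^{-1})^{\gamma/2}\phi(x_i)$ lie in the unit ball. In the notation of Proposition~\ref{prop:first},
\[
\|M\|_\alpha=(\lambda e^{D})^\gamma,\qquad\|\hat M\|_\alpha=(\lambda e^{\bar D})^\gamma .
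\]

(i) First let $\alpha<\infty$. We have $\|M\|_\alpha\le\nu$. Apply Proposition~\ref{prop:first} with $s=\alpha+\sqrt{tn\nu}$. By Markov's inequality, with probability at least $1-e^{-t}$,
\[
\gamma(\bar D-\varepsilon)\le\frac ts+\frac{s-\alpha}{n\nu}+\gamma b_\alpha(n\delta)\le2\sqrt{\frac t{n\nu}}+\gamma b_\alpha(n\delta).
\]
Next condition on the $x_i$, and apply Proposition~\ref{prop:second} with $A=\hat\Sigma_p$ and $s=a+\sqrt{2t/\eta}$. With probability at least $1-e^{-t}$,
\[
\hat D-\bar D\le\frac ts+\frac{(s+2)\eta}2\le\sqrt{2t\eta}+\frac{(\alpha+1)\eta}2 .
\]
So $\hat D\le\varepsilon+V_\alpha+B_\alpha$ with probability at least $1-2e^{-t}$.

Now let $1<\alpha'<\alpha\le\infty$. By Proposition~\ref{prop:basic}(i), $D_{\alpha',\lambda}\le\varepsilon$, so the bound just proved applies at order $\alpha'$. On that event, Proposition~\ref{prop:basic}(i) for the empirical measures gives
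\[
\log\lambda+\hat D_{\alpha,\lambda}\le(1-1/\alpha')\big(\log\delta+V_{\alpha'}+B_{\alpha'}\big).
\]
Hence $\hat D_{\alpha,\lambda}\le\varepsilon+V_{\alpha'}+B_{\alpha'}+\log(1/\delta)/\alpha'$. All these thresholds are deterministic. By continuity of measure, their infimum is also exceeded with probability at most $2e^{-t}$.

(ii) By Schatten duality there is $G\ge0$ with $\|G\|_{1/\gamma}=1$ and $\tr(GM)=\|M\|_\alpha$. The variables $\langle u_i,Gu_i\rangle$ lie in $[0,1]$ and have mean $\|M\|_\alpha\ge\nu$. Their average is at most $\|\hat M\|_\alpha$. Put $x=\sqrt{2t/(n\nu)}\le1/2$. By the multiplicative Chernoff bound, $\|\hat M\|_\alpha\ge(1-x)\|M\|_\alpha$ with probability at least $1-e^{-t}$. Since $-\log(1-x)\le\sqrt2\,x$ on $[0,1/2]$, on this event
\begin{equation}\label{eq:low1}
\bar D\ge D-\frac2\gamma\sqrt{\frac t{n\nu}} .
\end{equation}

Condition on the $x_i$, and first let $\alpha<\infty$. Take $F$ from Proposition~\ref{prop:basic}(ii) with $A=\hat\Sigma_p$, and let $\Lambda(X)=F'(S)[X]/F(S)$. This bounded linear functional is positive by monotonicity, and $\Lambda(S)=1$ by homogeneity. Concavity gives
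\[
e^{\bar D-\hat D}=\frac{F(\hat S)}{F(S)}\le1+\frac1m\sum_{j=1}^m(\xi_j-\E\xi_j),\qquad\xi_j=\Lambda\big(\phi(y_j)\phi(y_j)^*\big).
\]
Since $\phi(y_j)\phi(y_j)^*\le S/\lambda$ and $\Sigma_q\le S$, we have $0\le\xi_j\le1/\lambda$ and $\E\xi_j\le1$. In particular $\E\xi_j^2\le1/\lambda$. By Bernstein's inequality, with probability at least $1-e^{-t}$ the right side is at most $1+\sqrt{2t\eta}+t\eta/3\le e^{\sqrt{2t\eta}}$. Thus
\begin{equation}\label{eq:low2}
\Pr\big(\bar D-\hat D>\sqrt{2t\eta}\big)\le e^{-t}.
\end{equation}
Both $\bar D$ and $\hat D$ converge pointwise as $\alpha\to\infty$, so Fatou's lemma extends \eqref{eq:low2} to $\alpha=\infty$. Combining \eqref{eq:low1} and \eqref{eq:low2} finishes the proof.
\end{proof}

\begin{lemma}[Size of the margin]\label{lem:margin}
Let $\alpha\ge3/2$, $m=n$, $\varepsilon\ge0$, $t\ge1$, $\eta=1/(n\lambda)\le1$ and $L=\log(1/\delta)\ge0$. Then
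\[
V_\alpha\le8\sqrt{t\eta},\qquad\tau_\alpha\le17\sqrt{t\eta}+3\min\{\alpha\eta,\sqrt{L\eta}\}.
\]
\end{lemma}

\begin{proof}
At every order $\alpha'\ge3/2$ we have $1-1/\alpha'\ge1/3$ and $\delta^{1-1/\alpha'}\ge\delta\ge\lambda$. Hence $V_{\alpha'}\le8\sqrt{t\eta}$ and $B_{\alpha'}\le2\alpha'\eta+3\sqrt\eta$.

Let $\alpha_*=2+\sqrt{L/\eta}$, so that $L/\alpha_*\le\alpha_*\eta$. In \eqref{eq:tau}, use the first entry if $\alpha\le\alpha_*$, and take $\alpha'=\alpha_*$ otherwise. This gives $\tau_\alpha\le11\sqrt{t\eta}+3\eta\min\{\alpha,\alpha_*\}$. The claim follows since $6\eta\le6\sqrt{t\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\eta=1/(n\lambda)$.

(i) Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:margin} with $\varepsilon=D_+$, for which $\lambda\le\delta\le1$. Part (i) of that theorem gives $\hat D_+\le D_++17\rho$. The bound $\hat D_+\ge D_+-8\rho$ is trivial if $D<0$, and follows from part (ii) otherwise.

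(ii) We use Theorem~\ref{thm:audit}(ii), whose proof below is independent of the present theorem. Let $\Delta=\min\{\rho,1\}/1250$. If the claim fails, rejecting when $\tilde D\ge\Delta/2$ is a successful test for $\varepsilon=0$ and $\beta=e^{-t}$. Then
\[
\frac{t\eta}{\Delta^2}+\min\Big\{\frac{\alpha\eta}\Delta,\frac{\eta\log(1/\lambda)}{\Delta^2}\Big\}\le1200 .
\]
This forces $\rho\le35\Delta+1200\Delta<\rho$, a contradiction.

(iii) Let $p$ be the point mass at $z'$. Let $q_v$ put mass $v$ on $z'$ and $1-v$ on $z$. Write $S_v=\Sigma_{q_v}+\lambda\Id$ and $f(v)=\exp(-D_\alpha(\Sigma_p\|S_v))$. Then $f(1)=1+\lambda$, and $f$ is concave by Proposition~\ref{prop:basic}(ii).

Choose a unit vector $g\perp\phi(z)$ with $\langle g,\phi(z')\rangle^2=\sigma$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\sigma\le\langle\phi(z'),S_v^{-\gamma}\phi(z')\rangle\,\langle g,S_v^\gamma g\rangle\le f(v)^{-\gamma}(\lambda+v)^\gamma .
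\]
As $\gamma\ge1/3$, it follows that $f(v)\le3\lambda/\sigma^3\le1/2$ for $v\le2\lambda$.

Take $v_0=\lambda$ and $v_1=(1+h)\lambda$, where $h=\frac12\min\{\sqrt{t\eta},1\}$. By concavity,
\[
\frac{f(v_1)-f(v_0)}{h\lambda}\ge\frac{f(1)-f(v_1)}{1-v_1}\ge\frac12 .
\]
So both divergences are positive, and they differ by $\log(f(v_1)/f(v_0))\ge1-f(v_0)/f(v_1)\ge\sigma^3h/6$. On the other hand,
\[
n\,\mathrm{KL}(q_{v_1}\|q_{v_0})\le\frac{n\lambda h^2}{1-\lambda}<\frac t3 .
\]
The Bretagnolle--Huber inequality says that the two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Sec.~2.4]{tsybakov}. Here this exceeds $\frac12e^{-t/3}\ge2e^{-t}$. Hence, under one of the two pairs, $\tilde D$ errs by at least $\sigma^3h/12$ with probability greater than $e^{-t}$.
\end{proof}

\section{Proofs of Section~\ref{sec:auditing}}\label{app:auditing}

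For probability vectors $p,q\in\R^J$ define
\[
D^0(p,q)=\frac1\gamma\log\big\|\big(p_i(q_i+\lambda)^{-\gamma}\big)_{i\le J}\big\|_{\ell_\alpha}.
\]

\begin{lemma}[Reduction to a finite alphabet]\label{lem:finite}
Let $k$ be decaying, and fix $\alpha$, $\lambda$, $J$ and $\xi>0$. There are distinct points $z_1,\dots,z_J$ such that $|D_{\alpha,\lambda}-D^0(p,q)|\le\xi$ for all $p,q$ supported on them.
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix of the points. On the span of their features, $\Sigma_p$ and $\Sigma_q$ are jointly isometric to $G^{1/2}\mathrm{diag}(p)G^{1/2}$ and $G^{1/2}\mathrm{diag}(q)G^{1/2}$. Both vanish on its orthogonal complement. So $D_{\alpha,\lambda}$ is a continuous function of $(G,p,q)$ that equals $D^0(p,q)$ at $G=\Id$. The pairs $(p,q)$ range over a compact set, and $G$ can be taken arbitrarily close to $\Id$.
\end{proof}

It is therefore enough to construct hard instances on a finite alphabet with $D^0$ bounded away from the interval $[\varepsilon,\varepsilon+\Delta]$.

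\begin{proof}[Proof of Theorem~\ref{thm:audit}(i)]
By Theorem~\ref{thm:main}, the test succeeds if $n\delta^\gamma\ge8t$ and $\tau_\alpha+V_\alpha<\Delta$. Here $t=\log(2/\beta)\le\frac43\log(1/\beta)$. Let $\eta=1/(n\lambda)$.

If $n\ge CN_1$, then $t\eta\le4\Delta^2/(3C)$, and either $\alpha\eta\le\Delta/C$ or $\eta\log(1/\delta)\le\Delta^2/C$. For $\alpha\ge3/2$ and $C$ large, both conditions then follow from Lemma~\ref{lem:margin} and $\delta^\gamma\ge\lambda$. For $\alpha<3/2$,
\[
\tau_\alpha+V_\alpha\le2(\sqrt2+2/\gamma)\sqrt{t\eta}+2\eta+(n\delta)^{-a}/\gamma ,
\]
which is less than $\Delta$ when $n\ge C_\alpha(N_1+N_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}(ii)]
\emph{The instances.} Let
\[
K=\big\lfloor\min\{e^{a\Delta/2},1/(16\delta)\}\big\rfloor\ge1,\qquad w=K^{-1/\alpha}(8\delta e^{-\Delta/4})^\gamma .
\]
Then $Kw=(8K\delta e^{-\Delta/4})^\gamma\le1$. Let $p$ put mass $w$ on each of the symbols $1,\dots,K$, and spread its remaining mass evenly over $J$ further symbols. Let $q$ put mass $7\lambda$ on each of $1,\dots,K$, and mass $q_0=1-7K\lambda$ on a symbol $0$. Since $\lambda\le\delta$, we have $q_0\ge7K\lambda$.

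For $1\le i\le K$, obtain $q^{(i)}$ from $q$ by moving mass $\zeta=8\lambda(1-e^{-2\Delta})\le7\lambda$ from $i$ to $0$. Thus $q^{(i)}_i+\lambda=8\lambda e^{-2\Delta}$. The $J$ extra symbols contribute at most $(J\lambda)^{-\gamma}$ to the norm in $D^0$. So $D^0(p,q)\to\varepsilon-\Delta/4$ as $J\to\infty$. Keeping only coordinate $i$ gives
\[
D^0(p,q^{(i)})\ge\varepsilon-\frac\Delta4+2\Delta-\frac{\log K}a\ge\varepsilon+\frac{5\Delta}4 .
\]
Take $J$ large and apply Lemma~\ref{lem:finite}. Since $p$ is the same throughout, a successful test must distinguish $q^{\otimes m}$ from every $(q^{(i)})^{\otimes m}$ with both errors at most $\beta$.

\emph{Indistinguishability.} Put $x=m\zeta^2/(7\lambda)\le37m\lambda\Delta^2$. For $1\le i,j\le K$,
\begin{equation}\label{eq:cross}
\sum_{l=0}^K\frac{q^{(i)}_lq^{(j)}_l}{q_l}=1+\frac{\zeta^2}{q_0}+\mathbf 1_{i=j}\frac{\zeta^2}{7\lambda}\le1+\frac xm\Big(\frac1K+\mathbf 1_{i=j}\Big).
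\end{equation}
In particular $m\,\mathrm{KL}(q^{(1)}\|q)\le2x$. The Bretagnolle--Huber inequality gives $2\beta\ge\frac12e^{-2x}$. As $\beta\le1/8$,
\begin{equation}\label{eq:xbeta}
x\ge\tfrac16\log(1/\beta)>\tfrac13 .
\end{equation}

By \eqref{eq:cross}, the $\chi^2$ divergence of the mixture $\frac1K\sum_i(q^{(i)})^{\otimes m}$ from $q^{\otimes m}$ satisfies
\[
1+\chi^2\le e^{x/K}\Big(1+\frac{e^x-1}K\Big)\le\exp\Big(\frac{2(e^x-1)}K\Big).
\]
Suppose $x\le\frac12\log K$. Then $e^x-1\le\sqrt K-1\le K/4$, so $\chi^2<1$ and the total variation distance is below $1/2$. This contradicts $2\beta\le1/4$. Hence $\log K<2x$.

The definition of $K$ gives $\log K\ge\frac12\min\{\alpha\Delta,\log(1/\delta)\}-\log32$. Together with \eqref{eq:xbeta},
\[
\log(1/\beta)+\min\{\alpha\Delta,\log(1/\delta)\}\le6x+4x+7\le31x\le1200\,m\lambda\Delta^2 .\qedhere
\]
\end{proof}

The last part uses two known results.

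\begin{lemma}[\citealp{wang}, Lemma 3.1, with ratio $10$]\label{lem:wang}
For every noninteger $\alpha>0$ there is $c>0$ with the following property. For every integer $L\ge2$ there are random variables $U_0,U_1\in[0,L^2]$ with equal moments of orders $1,\dots,L$, such that $\E U_1^\alpha\ge10\,\E U_0^\alpha$, and $c\le\E U_b^r\le2$ for $b\in\{0,1\}$ and $r\in\{1,2,\alpha,2\alpha\}$.
\end{lemma}

\begin{lemma}[\citealp{wu}, Lemma 3]\label{lem:wu}
Let $W_0,W_1\in[0,R]$ have equal moments of orders $1,\dots,L$, where $L>2eR$. Then the Poisson mixtures $\E[\mathrm{Poi}(W_0)]$ and $\E[\mathrm{Poi}(W_1)]$ are within $(2eR/L)^L$ in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:audit}(iii)]
Write $T=N_2\ge16$, so that $T^{-a}=\delta^a\Delta$. Since $n\ge1$, by decreasing $c_\alpha$ we may assume that $T$ exceeds any given constant depending on $\alpha$. Asymptotic notation refers to $T\to\infty$, with constants depending only on $\alpha$. As $\Delta\ge T^{-a}$ and $a<1/2$, we have $T^{-1/2}=o(\Delta)$.

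\emph{The priors.} Take $U_0,U_1$ from Lemma~\ref{lem:wang} with $L=\lceil2\log T\rceil$, and let $\omega=(1-16^{-\gamma})/4$. Put $s_b=\omega^\alpha J^{-a}\,\E U_b^\alpha$, where $J$ is the largest integer for which $s_1\ge4T^{-a}$. Then $J\asymp T$. For large $T$ we have $s_1\le5T^{-a}$, and hence $s_0\le T^{-a}/2$.

Under hypothesis $b\in\{0,1\}$, draw a random measure $\pi$ made of three parts:
\begin{itemize}
\item $J$ atoms whose masses are independent copies of $\omega U_b/J$;
\item one atom of mass $w=(\delta^a(1-\Delta))^{1/\alpha}\le16^{-\gamma}$;
\item $\lceil T^{1/a}\rceil$ equal atoms of total mass $1-w-\omega\,\E U_b>0$.
\end{itemize}
The last two parts do not depend on $b$. Let $|\pi|$ be the total mass and $p=\pi/|\pi|$. Let $q$ be the point mass at one further symbol. Samples from $q$ carry no information, and
\[
\exp\big(a(D^0(p,q)-\varepsilon)\big)=|\pi|^{-\alpha}Z,\qquad Z=\delta^{-a}\sum_i\pi_i^\alpha .
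\]

\emph{Separation.} The mass $|\pi|$ has mean $1$ and standard deviation $O(J^{-1/2})=o(\Delta)$. The third part of $\pi$ contributes at most $\delta^{-a}/T=o(\Delta)$ to $Z$. So $\E Z\le1-\Delta/2+o(\Delta)$ if $b=0$, and $\E Z\ge1+3\Delta$ if $b=1$. The standard deviation of $Z$ is $O(\delta^{-a}J^{1/2-\alpha})=O(\Delta T^{-1/2})$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $|\pi|^{-\alpha}Z\le1-\Delta/4$ if $b=0$, and $|\pi|^{-\alpha}Z\ge1+2\Delta>e^{a\Delta}$ if $b=1$. By Lemma~\ref{lem:finite}, a successful test therefore recovers $b$ with error at most $1/8+o(1)$ under each hypothesis.

\emph{Indistinguishability.} Let $n_0=\lfloor J/(4e^2\omega L)\rfloor\asymp T/\log T$. Suppose that, given $\pi$, we observe independent Poisson counts with means $2n_0\pi_i$. With probability $1-o(1)$ their total is at least $n_0$. Given $\pi$ and the total, the observed symbols in random order are i.i.d.\ from $p$. So a successful test with $n\le n_0$ would recover $b$ from the counts with error at most $1/8+o(1)$.

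However, the $J$ random means are at most $2n_0\omega L^2/J\le L/(2e^2)$. By Lemma~\ref{lem:wu}, the laws of the counts under the two hypotheses are within $Je^{-L}=o(1)$ in total variation. This is a contradiction, so $n>n_0$.
\end{proof}

\textbf{Negative values and orders below one.} We justify the remark after Theorem~\ref{thm:minimax}. In both examples $q$ is the point mass at a symbol that $p$ does not charge.

First, let $p$ be uniform on $J^2$ symbols, or uniform on a random subset of $J$ of them. The two values of $D^0$ differ by $\log J$. Conditionally on having no repetition the samples have the same law, so the total variation distance is at most $n^2/J$. Letting $J\to\infty$ shows that $D$ cannot be estimated uniformly.

Second, for $0<\alpha<1$, Lemma~\ref{lem:finite} holds with the same proof and $D^0=\frac1{\alpha-1}\log\sum_ip_i^\alpha(q_i+\lambda)^{1-\alpha}$. A point mass $p$ gives $D^0=\log(1/\lambda)$. Spreading a fraction $\xi$ of its mass over $J$ new symbols changes the law of the sample by at most $n\xi$ in total variation. Yet it sends $D^0$ to $-\infty$ as $J\to\infty$. So for $\lambda<1$, $D_+$ cannot be estimated uniformly at these orders.

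\end{document}
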